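\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\renewcommand{\qedsymbol}{\rule{5pt}{5pt}}
\title{\bf Inequivalence of Weak and Strong Uniform Glivenko-Cantelli Classes at a Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Crowe showed that the weak and strong uniform Glivenko-Cantelli properties coincide, with no measurability condition on the class. We show that they differ once the accuracy $\epsilon$ is fixed, and find how much accuracy is lost. The weak property at $\epsilon$ implies the strong property at $\epsilon+\theta n^{-1}\log\log n$ for every $\theta>0$. For image admissible Suslin classes this improves to $\epsilon+\theta n^{-2}\log\log n$. Examples show that in neither statement can $\theta$ be replaced by a prescribed sequence tending to zero.
\end{abstract}

\section*{Introduction}

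Fix a measurable space $(S,\Sigma)$, write $\mathcal P$ for the set of its probability measures, and let $H$ be a class of bounded measurable real functions on $S$. Given $P\in\mathcal P$, let $X_1,X_2,\dots$ be the coordinates of $(S^\infty,P^\infty)$, let $P_n$ be the empirical measure of the first $n$ of them, and put
\[ D_n=\|P_n-P\|_H=\sup_{f\in H}|P_nf-Pf|, \]
with measurable cover $D_n^*$. For a fixed $\epsilon>0$, call $H$ {\it weak $\epsilon$-uniform} if
\[ w_n:=\sup_{P\in\mathcal P}P^n\{D_n^*>\epsilon\}\longrightarrow 0, \]
and {\it strong $\epsilon$-uniform with slack $(t_k)$} if
\[ \sup_{P\in\mathcal P}P^\infty\{D_k^*>\epsilon+t_k\text{ for some }k\ge n\}\longrightarrow 0. \]
When the slack is zero we just say {\it strong $\epsilon$-uniform}. These are the $\epsilon$-uniform Glivenko-Cantelli classes of [2].

The weak and strong uniform Glivenko-Cantelli properties ask for these conditions, with zero slack, at every $\epsilon$. Dudley, Gin\'e and Zinn [9] proved them equivalent for image admissible Suslin classes, and Crowe [6] removed that hypothesis. To reach the strong property at $\epsilon$, Crowe's proof uses the weak property at smaller accuracies. We ask what follows from the weak property at $\epsilon$ alone.

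The question concerns the critical accuracy of a class, the infimum of those at which it is weak uniform. Above that value the argument of [6] already gives the strong property. For bounded, suitably measurable classes, the critical accuracy is the scale at which the fat-shattering dimension becomes finite [1]. Finite dimension at scale $\epsilon$ gives an error of $\epsilon+O(n^{-1/2})$, which is optimal under that hypothesis [3]. Under our hypothesis, McDiarmid's inequality and the union bound of [6] give a slack of order $\sqrt{n^{-1}\log n}$, and the reverse submartingale method of [14] gives order $\sqrt{n^{-1}\log\log n}$. We know of no smaller slack in the literature, and of no example showing that any slack is needed.

We prove that some slack is needed, and that its exact size depends on measurability. For every $\theta>0$, a weak $\epsilon$-uniform class is strong $\epsilon$-uniform with slack
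\[ \theta\,\frac{\log\log n}{n}\ \text{ in general},\qquad \theta\,\frac{\log\log n}{n^2}\ \text{ if it is image admissible Suslin} \]
(Theorem 2). For any sequence $\theta_n\to0$ in place of $\theta$, each statement fails for some class of Borel functions on $[0,1]$ (Theorem 1). Only the usual axioms ZFC are used. So the hypothesis removed in [6] is worth exactly a factor of $n$ in the slack. We also show that the convergence of $\sum\delta_n/n$ decides whether a bound $w_n\le\delta_n+2^{-n}$, with $\delta_n$ nonincreasing, forces the strong property with zero slack (Theorem 3). This is a counterpart for suprema of Spitzer's criterion for a single random walk [15].

\section*{Background Material}

For $x\in S^n$ we write $P_x$ for its empirical measure and $x_I$ for the subsample indexed by $I$. We take $D_n^*$ to be a symmetric function on $S^n$ that dominates $D_n$ everywhere. Recall that $P^n\{D_n^*>\tau\}$ is the outer probability of $\{D_n>\tau\}$.

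The class $H$ is {\it image admissible Suslin} if $H=\{f_y:y\in Y\}$ for a Suslin measurable space $Y$, with $(y,z)\mapsto f_y(z)$ jointly measurable. All we need is that the projection along $Y$ of a measurable subset of $Y\times S^n$ is universally measurable [8, Section 5.3].

We use three published results.
\begin{itemize}
\item (Daniels [7].) If $P$ is uniform on $[0,1]$ and $0<\alpha\le1$, the probability that $\alpha P_n[0,s]>P[0,s]$ for some $s$ equals $\alpha$. By the quantile transformation it is at most $\alpha$ for every law $P$ on $[0,1]$.
\item (Feige [10].) If $\xi_1,\dots,\xi_m$ are independent and nonnegative with means at most $a>0$, then $\sum\xi_i\le(m+1)a$ with probability at least $1/13$.
\item (Hoeffding [12, Theorem 4].) The expectation of a continuous convex function of a sample sum from a finite population is no larger without replacement than with replacement.
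\end{itemize}

The usual two-point argument for boundedness needs only one accuracy.

{\bf Proposition 1:} If $H$ is weak $\epsilon$-uniform, there is $0<M<\infty$ such that $|f(y)-f(z)|\le M$ for all $f\in H$ and $y,z\in S$.

{\bf Proof:} Choose $m$ with $w_m<1/2$. Give mass $1/(2m)$ to $z$ and the rest to $y$. With probability at least $1/2$ all $m$ observations equal $y$, and the error at $f$ is then $|f(y)-f(z)|/(2m)$. Hence $M=2m\epsilon$ will do. $\qedsymbol$

The first lemma replaces the union bound over sample sizes without changing the level.

{\bf Lemma 1:} For any $P\in\mathcal P$, $\tau>0$ and $n\ge1$,
\[ P^\infty\Big\{\max_{4n\le k\le8n}D_k^*>\tau\Big\}\le7\max_{n\le m\le7n}P^m\{D_m^*>\tau\}. \]

{\bf Proof:} Let $T_k$ be the event that $k$ is the largest index in $[4n,8n]$ with $D_k^*>\tau$. It is invariant under permutations of the first $k$ coordinates. For $n\le m\le k-n$, the triangle inequality and the minimality of covers give
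\[ kD_k^*\le mD_m^*(X_1,\dots,X_m)+(k-m)D_{k-m}^*(X_{m+1},\dots,X_k)\quad\text{a.s.} \]
On $T_k$ one of the two covers on the right must exceed $\tau$, so by invariance
\[ P^\infty(T_k)\le P^\infty(T_k\cap\{D_m^*>\tau\})+P^\infty(T_k\cap\{D_{k-m}^*>\tau\}). \]
There are more than $2n$ such values of $m$. Summing over them,
\[ nP^\infty(T_k)\le\sum_{m=n}^{7n}P^\infty(T_k\cap\{D_m^*>\tau\}). \]
The events $T_k$ are disjoint, so summing over $k$ finishes the proof. $\qedsymbol$

Next is a version of Feige's inequality for sampling without replacement, proved by the standard fourth moment method. The link between that inequality and subset sums appears in [4]. Throughout, $c=1/1120$.

{\bf Lemma 2:} Let $y_1,\dots,y_N\le h$ be real numbers with mean $\bar y$, and let $1\le m\le N/4$. For a proportion at least $c$ of the $m$-element index sets $I$,
\[ \frac1m\sum_{i\in I}y_i\ge\bar y-\frac{h-\bar y}{m}. \]

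{\bf Proof:} The numbers $\xi_i=h-y_i$ are nonnegative with mean $a=h-\bar y$, and the inequality says that $\sum_I\xi_i\le(m+1)a$. Set aside the $j=\lfloor N/(2m)\rfloor\ge N/(4m)$ largest of them. A uniformly random $I$ avoids these with probability at least $1/2$, and we condition on this event.

Let $b$, $\mu$ and $v$ be the maximum, mean and variance of the remaining numbers. Since $a\ge\mu+(j/N)(b-\mu)$, we have $(m+1)a\ge m\mu+b/4$. It is therefore enough to show that $W=\sum_I\xi_i-m\mu$ is at most $b/4$ with probability at least $1/560$. This variable has mean zero and variance
\[ \sigma^2=mv\,\frac{N-j-m}{N-j-1}\ge\frac{mv}2. \]
If $\sigma\le b/8$, Chebyshev's inequality suffices. Otherwise Hoeffding's comparison gives
\[ EW^4\le3m^2v^2+mb^2v\le140\sigma^4, \]
so $E|W|\ge\sigma/\sqrt{140}$ by H\"older's inequality. Since $E|W|=2EW^-\le2\sigma\Pr\{W<0\}^{1/2}$, we get $\Pr\{W<0\}\ge1/560$. $\qedsymbol$

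The following is Hoeffding's bound for $U$-statistics [12], in the form we need.

{\bf Lemma 3:} Let $m\le N$, and let $V\subset S^m$ be symmetric with outer $P^m$ measure at most $w$. The set of $x\in S^N$ for which a proportion at least $c$ of the $m$-element subsamples lie in $V$ has outer measure at most $(2w^c)^{\lfloor N/m\rfloor}$.

{\bf Proof:} We may assume that $0<w\le1$ and, by enlarging it, that $V$ is measurable. Put $r=\lfloor N/m\rfloor$ and let $U$ be the proportion in question. Then $rU$ is an average, over permutations of the sample, of sums of $r$ independent indicators with mean at most $w$. By Jensen's inequality $Ee^{\lambda rU}\le(1+we^\lambda)^r$. Take $e^\lambda=1/w$ and apply Markov's inequality. $\qedsymbol$

The last lemma is a Bernstein-type construction for which we claim no novelty. For related examples see [11, Section 465] and [5].

{\bf Lemma 4:} There is a family $\mathcal A_1$ of pairwise disjoint nonempty finite subsets of $[0,1]$ with the following property. For every $n$, the points $x\in[0,1]^n$ with distinct coordinates and $\{x_1,\dots,x_n\}\in\mathcal A_1$ form a set of outer Lebesgue measure one.

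{\bf Proof:} List the compact sets of positive measure in all the cubes $[0,1]^n$ as $(K_\zeta)_{\zeta<\mathfrak c}$, where $\mathfrak c$ is the cardinality of the continuum. We recursively pick a point of $K_\zeta$ whose coordinates are distinct and have not been used before.

At any stage fewer than $\mathfrak c$ numbers have been used. The first coordinates over which $K_\zeta$ has a section of positive measure form a Borel set of positive measure, which has cardinality $\mathfrak c$. Choose an unused one and repeat inside its section until all coordinates are chosen.

Let $\mathcal A_1$ consist of the coordinate sets of the chosen points. For each $n$, the set in the statement meets every compact set of positive measure, so it has outer measure one. $\qedsymbol$

\section*{Main Results}

We begin with the examples. By scaling we may take $\epsilon=1$. Let $S=[0,1]$ with its Borel sets, let $\mathcal A_1$ be as in Lemma 4, and let $\mathcal A_2$ be the family of all nonempty finite subsets of $S$. Fix a nonincreasing sequence $(\alpha_k)$ in $(0,1]$ and put $\kappa=2^{-16}$. For $q\in\{1,2\}$ set $\kappa_k=\kappa k^{1-q}$, and let $H_q$ consist of the functions
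\[ f_{A,s}=1_A+\kappa_k\big(\alpha_k1_{[0,s]\cap A}+1_{[0,s]\setminus A}\big),\qquad A\in\mathcal A_q,\quad k=|A|,\quad s\in[0,1]. \]
These are Borel functions with values in $[0,1+\kappa]$. Parametrizing by $s$ and the increasing list of the elements of $A$ shows that $H_2$ is image admissible Suslin.

The term $1_A$ brings the error up to $1$. The perturbation pushes it past $1$ when too many observations lie near zero. Such crowding is unlikely at any one time, by Daniels' theorem, but it recurs, as in Kiefer's work on small quantiles [13].

{\bf Lemma 5:} At accuracy $1$ the class $H_q$ satisfies $w_n\le\alpha_{\lceil n/2\rceil}+2^{-n}$. When $P$ is Lebesgue measure, almost surely
\begin{equation}
D_n^*\ge1+\kappa n^{1-q}\sup_{0\le s\le1}\big(\alpha_nP_n[0,s]-s\big)\quad\text{for all }n.
\end{equation}

{\bf Proof:} Let $P$ be Lebesgue measure. If the first $n$ observations are distinct and form a set $A\in\mathcal A_q$, then
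\[ (P_n-P)f_{A,s}=1+\kappa_n(\alpha_nP_n[0,s]-s). \]
This happens on a set of outer measure one. Both sides of (1) are measurable, so (1) holds almost surely.

Now let $P$ be arbitrary, and suppose that $|P_nf-Pf|>1$ for some $f=f_{A,s}$ with $|A|=k$. We have the pointwise bounds
\[ \kappa_k1_{[0,s]}\le f\le1+\kappa_k\alpha_k1_{[0,s]},\qquad 0\le f-1_A\le\kappa_k. \]
There are three cases.

{\it Case 1: $P_nf-Pf>1$ and $k\ge n/2$.} The first bound gives $\alpha_{\lceil n/2\rceil}P_n[0,s]>P[0,s]$. By Daniels' theorem, the probability that such an $s$ exists is at most $\alpha_{\lceil n/2\rceil}$.

{\it Case 2: $P_nf-Pf>1$ and $k<n/2$.} The second bound gives $P(A)<\kappa$ and $P_n(A)>3/4$. Choose one index for each observed point of $A$, and call this index set $I$. Then $A'=\{X_i:i\in I\}$ has $P(A')<\kappa$, and there is a set $I'$ of at least $n/4$ further indices whose observations lie in $A'$. For fixed disjoint $I,I'$ this has probability at most $\kappa^{n/4}$, as one sees by conditioning on $X_I$. There are at most $3^n$ such pairs, so this case contributes at most $(3/16)^n$.

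{\it Case 3: $Pf-P_nf>1$.} The second bound gives $P(A^c)<\kappa_k$ and $P_n(A^c)>1/2$. Call $A\in\mathcal A_q$ {\it heavy} if $P(A^c)<\kappa_{|A|}$, and let $R$ be the union of the complements of the heavy sets. It is a nonrandom set, either empty or cofinite, and we claim that $P(R)\le2\kappa$.

For $q=1$, disjointness allows at most one heavy set. For $q=2$, take a heavy set $A_0$ of least size $k_0$. Every point of $A_0\cap R$ has mass less than $\kappa/k_0$, so $P(R)\le P(A_0^c)+\kappa\le2\kappa$. This proves the claim. Since $P_n(R)>1/2$, this case contributes at most $2^n(2\kappa)^{n/2}\le64^{-n}$.

Adding the three bounds proves the estimate for $w_n$. $\qedsymbol$

{\bf Theorem 1:} Let $\epsilon>0$, $q\in\{1,2\}$ and $0\le\theta_n\to0$. There is a uniformly bounded weak $\epsilon$-uniform class of Borel functions on $[0,1]$ such that, almost surely under Lebesgue measure,
\[ D_n^*>\epsilon+\theta_n\frac{\log\log n}{n^q}\quad\text{for infinitely many }n. \]
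For $q=2$ the class is image admissible Suslin. In particular, a weak $\epsilon$-uniform class need not be strong $\epsilon$-uniform.

{\bf Proof:} Take $\epsilon=1$, and let $\alpha_n$ decrease to zero so slowly that
\[ \log(8/\alpha_n)=o(\log\log n),\qquad\theta_n=o\Big(\frac{\alpha_n}{\log(8/\alpha_n)}\Big). \]
By Lemma 5, $H_q$ is weak $1$-uniform. For $n=2^i$ with $i$ large, put
\[ r=\Big\lfloor\frac{\log i}{\log(8/\alpha_n)}\Big\rfloor,\qquad s=\frac{\alpha_nr}{2n}. \]
The probability that exactly $r$ of $X_{n/2+1},\dots,X_n$ fall in $[0,s]$ is
\[ \binom{n/2}{r}s^r(1-s)^{n/2-r}\ge\Big(\frac{ns}{2r}\Big)^re^{-ns}\ge\Big(\frac{\alpha_n}8\Big)^r\ge\frac1i. \]
These events are independent for different $i$, so infinitely many of them occur almost surely. When one does, (1) gives
\[ D_n^*-1\ge\frac{\kappa\alpha_nr}{2n^q}\sim\frac{\kappa\alpha_n}{2\log(8/\alpha_n)}\cdot\frac{\log\log n}{n^q}, \]
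which for large $n$ exceeds $\theta_nn^{-q}\log\log n$. $\qedsymbol$

We turn to the matching upper bounds. Given $P$, put
\[ G=\{\pm(f-Pf):f\in H\}. \]
Each $g\in G$ has $Pg=0$, and $|g|\le M$ when Proposition 1 applies. For every law $Q$ and sample $u$,
\[ \|P_u-Q\|_H=\sup_{g\in G}(P_ug-Qg)=\sup_{g\in G}(Qg-P_ug). \]

Measurability enters only through the next result. It says that, with high probability, a function whose sample mean exceeds $\epsilon$ is at most $\epsilon+O(1/N)$ at each of the $N$ observations. The idea is that otherwise a sample could itself serve as a law under which the weak property fails.

{\bf Proposition 2:} Let $H$ be image admissible Suslin and weak $\epsilon$-uniform. There are $b,\gamma>0$ and $N_0$ such that for all $P\in\mathcal P$, all $N\ge N_0$, and all $x\in S^N$ outside a set of measure at most $e^{-\gamma N}$,
\[ g\in G,\quad P_xg>\epsilon\quad\Longrightarrow\quad\max_{i\le N}g(x_i)\le\epsilon+\frac bN. \]

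{\bf Proof:} Fix $m\ge8$ with $w_m<2^{-14}$ and $2(4w_m)^c\le e^{-2}$. Put
\[ b=2m^2\epsilon,\qquad\pi=e^{-\lfloor N/m\rfloor}. \]
Below, $N$ is large in terms of $m$, $M$ and $\epsilon$ only. By Fubini's theorem, $Pf$ is measurable in the parameter of $f$, and $P\{g<-\eta\}$ is jointly measurable in $\eta$ and the parameter of $g$. Hence every set defined below by the existence of some $g\in G$ is universally measurable. We work with completed product measures.

{\it Step 1: a lower bound on $g$.} Write $\eta(g,x)=\max_ig(x_i)-\epsilon$. We claim that for $x$ outside a set of measure at most $\pi$,
\begin{equation}
g\in G,\quad P_xg>\epsilon\quad\Longrightarrow\quad P\{g<-\eta(g,x)\}\le\pi.
\end{equation}
Let $C$ be the set of $(x,z)\in S^N\times S$ for which some $g\in G$ has $P_xg>\epsilon$ and $g(z)<-\eta(g,x)$. Fix $z$, and put
\[ Q=(1-1/m)P+\delta_z/m,\qquad V=\{u\in S^m:\|P_u-Q\|_H>\epsilon\}, \]
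where $\delta_z$ is the point mass at $z$. Since $Q^m\ge P^m/4$, we have $P^m(V)\le4w_m$.

If $g$ witnesses $(x,z)\in C$, then by Lemma 2 a proportion at least $c$ of the $m$-element subsamples $u$ of $x$ satisfy
\[ P_ug>\epsilon-\frac{\eta(g,x)}m>\epsilon+\frac{g(z)}m=\epsilon+Qg, \]
and so lie in $V$. By Lemma 3, the section of $C$ at $z$ has measure at most $\pi^2$. This holds for every $z$. By Fubini's theorem and Markov's inequality, the section of $C$ at $x$ has measure at most $\pi$ for all $x$ outside a set of measure at most $\pi$. That proves (2).

{\it Step 2: sets closed under deletion.} For $1\le j\le N$, let $B_j$ be the set of $u\in S^j$ for which there is $g\in G$ such that, with $\eta=g(u_1)-\epsilon$,
\begin{gather}
\eta>b/N,\qquad P\{g<-\eta\}\le\pi,\qquad\max_{i\le j}g(u_i)=\epsilon+\eta,\\
\sum_{i\le j}g(u_i)\ge j\epsilon-(N-j)\eta.
\end{gather}
The set $B_j$ is invariant under permutations that fix the first coordinate. Deleting any other coordinate lowers the sum in (4) by at most $\epsilon+\eta$, and so maps $B_j$ into $B_{j-1}$. Put $\beta_j=P^j(B_j)$.

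A sample that satisfies (2) but not the conclusion of the Proposition lies in $B_N$ once a maximizing coordinate is moved to the front. The exceptional set therefore has measure at most $\pi+N\beta_N$. It suffices to prove that
\begin{equation}
\beta_{j+m}\le\tfrac{25}{26}\,\beta_j\qquad\text{for }N-\frac N{2m}\le j\le N-m,
\end{equation}
since then $\beta_N\le(25/26)^{\lfloor N/(2m^2)\rfloor}$.

{\it Step 3: choosing a sample.} Suppose that (5) fails for some $j$, and put $K=j+m\ge N/2$. Let $\Gamma$ be the set of $(u,y)\in S^j\times S^m$ for which some $g$ satisfies (3), (4) and $P_yg\le2\eta/m$.

Take $u\in B_j$ with witness $g$. By (3), the nonnegative function $\max(g+\eta,0)$ has mean at most $\eta+M\pi$. By Feige's inequality, for a set of $y$ of measure at least $1/13$,
\[ P_yg\le(1+1/m)(\eta+M\pi)-\eta\le\eta/m+2M\pi\le2\eta/m. \]
The last inequality holds for large $N$ because $\eta>b/N$. Hence $P^K(\Gamma)\ge\beta_j/13$. Both $\Gamma$ and $B_K$ lie in $B_j\times S^m$, so
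\[ P^K(\Gamma\cap B_K)\ge\beta_j/13-(\beta_j-\beta_K)\ge\beta_K/26>0. \]
Average over the permutations that fix the first coordinate. This yields a point $x\in B_K$ such that $(x_{I^c},x_I)\in\Gamma$ for a proportion at least $1/26$ of the $m$-element sets $I\subset\{2,\dots,K\}$. Call these sets {\it good}.

{\it Step 4: using the sample as a law.} Let $p=4/m$ and $Q=p\delta_{x_1}+(1-p)P_x$. Let $I$ be good, with witness $g$. By (4) and the range of $j$,
\[ \frac1K\sum_{i\notin I}g(x_i)\ge\epsilon-\frac{2m\epsilon}N-\frac\eta m. \]
Since $P_{x_I}g\le2\eta/m$ and $\eta>2m^2\epsilon/N$, it follows that
\begin{align*}
Qg-P_{x_I}g&=p(\epsilon+\eta)+\frac{1-p}K\sum_{i\notin I}g(x_i)-\Big(1-\frac{(1-p)m}K\Big)P_{x_I}g\\
&\ge\epsilon+\frac{4\eta}m-\frac{2m\epsilon}N-\frac\eta m-\frac{2\eta}m>\epsilon.
\end{align*}
Thus $\|P_{x_I}-Q\|_H>\epsilon$ for every good $I$.

A draw from $Q$ takes $x_1$ with probability $p$, and otherwise takes $x_i$ for a uniform index $i\le K$. The probability that $m$ draws are all of the second kind, with indices forming a good set, is at least
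\[ \frac1{26}\Big(1-\frac4m\Big)^m\prod_{i=1}^m\Big(1-\frac iK\Big)\ge\frac1{26}\cdot2^{-8}\cdot\frac12>2^{-14} \]
for large $N$. This contradicts $w_m<2^{-14}$, and so proves (5). $\qedsymbol$

{\bf Theorem 2:} Let $H$ be weak $\epsilon$-uniform and let $\theta>0$. Then $H$ is strong $\epsilon$-uniform with slack $\theta k^{-1}\log\log k$. If $H$ is also image admissible Suslin, it is strong $\epsilon$-uniform with slack $\theta k^{-2}\log\log k$.

{\bf Proof:} In the general case put $q=1$ and $b=M$. In the Suslin case put $q=2$ and take $b$ from Proposition 2. Write $t_N=N^{-q}\log\log N$. In both cases, outside a set that is empty or has measure at most $e^{-\gamma N}$, every $g\in G$ with $P_xg>\epsilon$ satisfies
\[ \max_ig(x_i)\le\epsilon+bN^{1-q}. \]
Let $m=\lceil bN/(\theta\log\log N)\rceil$. Then $bN^{1-q}/m\le\theta t_N$, and $m\le N/4$ for large $N$.

Suppose that $x$ is not exceptional and $P_xg>\epsilon+\theta t_N$ for some $g\in G$. By Lemma 2, a proportion at least $c$ of its $m$-element subsamples $u$ have $P_ug>\epsilon$, and hence $\|P_u-P\|_H>\epsilon$. By Lemma 3, such $x$ have outer measure at most $(2w_m^c)^{\lfloor N/m\rfloor}$. As $N\to\infty$ we have $w_m\to0$ and $\lfloor N/m\rfloor\sim(\theta/b)\log\log N$. Therefore, for all large $N$,
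\[ \sup_{P\in\mathcal P}P^N\{D_N^*>\epsilon+\theta t_N\}\le(\log N)^{-2}. \]
The sequence $t_N$ is eventually decreasing, and $t_n\le64t_k$ for $4n\le k\le8n$ and large $n$. Lemma 1 with $\tau=\epsilon+\theta t_n$ now gives
\[ \sup_{P\in\mathcal P}P^\infty\{D_k^*>\epsilon+64\theta t_k\text{ for some }k\in[4n,8n]\}\le7(\log n)^{-2} \]
for large $n$. These bounds are summable along $n=2^i$. Since $\theta$ was arbitrary, the theorem follows. $\qedsymbol$

We end with two conditions under which no slack is needed. The first is on the speed of the weak convergence, and the same examples show that it is sharp.

{\bf Theorem 3:} Let $\epsilon>0$ and let $(\delta_n)$ be a nonincreasing sequence in $(0,1]$. If $\sum\delta_n/n<\infty$, every class with $w_n\le\delta_n+2^{-n}$ for all $n$ is strong $\epsilon$-uniform. If $\sum\delta_n/n=\infty$, some image admissible Suslin class on $[0,1]$ satisfies this bound and has $D_n^*>\epsilon$ infinitely often, almost surely under Lebesgue measure.

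{\bf Proof:} If the series converges then so does $\sum_i\delta_{2^i}$, and we sum the bound of Lemma 1 with $\tau=\epsilon$ along $n=2^i$.

If it diverges, take $\epsilon=1$ and the class $H_2$ with $\alpha_k=\delta_{2k}$. Lemma 5 gives the bound on $w_n$. The events $\{X_n<\alpha_n/n\}$ are independent and their probabilities have infinite sum, so infinitely many of them occur almost surely. On each, (1) with $s=X_n$ gives $D_n^*>1$. $\qedsymbol$

The second condition shows that a Suslin example has to use infinitely many values, as ours do.

{\bf Corollary:} Let $H$ be image admissible Suslin and weak $\epsilon$-uniform, with all its functions taking values in one finite set. Then $w_n$ decays exponentially, and $H$ is strong $\epsilon$-uniform.

{\bf Proof:} Let $d>0$ be a lower bound for the gaps between the values, and fix $m$ with $2w_m^c\le1/2$. Suppose that $x\in S^N$ lies outside the exceptional set of Proposition 2 and that $P_xg>\epsilon$ for some $g\in G$. With $h=\max_ig(x_i)>\epsilon$ we have $\sum_i(h-g(x_i))<b$, so $g(x_i)=h$ for all but at most $b/d$ indices. For large $N$, at least half of the $m$-element subsamples $u$ therefore have $P_ug>\epsilon$. Lemma 3 gives
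\[ w_N\le e^{-\gamma N}+2^{-\lfloor N/m\rfloor}, \]
and a union bound over $N$ gives the strong property. $\qedsymbol$

\section*{References}

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, Scale-Sensitive Shattering: Learnability and Evaluability at Optimal Scale (2026). arXiv:2605.13684.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, Scale-Sensitive Dimensions, Uniform Convergence, and Learnability (1997). {\it Journal of the ACM} {\bf 44}, 615--631.

[3] N. Alon, S. Hanneke, S. Moran, and T. Waknine, Uniform Convergence at Optimal Rate and Scale (2026). arXiv:2610.24336.

[4] N. Alon, H. Huang, and B. Sudakov, Nonnegative $k$-Sums, Fractional Covers, and Probability of Small Deviations (2012). {\it Journal of Combinatorial Theory, Series B} {\bf 102}, 784--796.

[5] M.J. de Arruda Campos, G. Fernandes, and V. de Oliveira Rodrigues, A Borel Concept Class of VC Dimension One with a Non-PAC Consistent Learner in ZFC (2026). arXiv:2608.30246.

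[6] S.R. Crowe, Equivalence of Weak and Strong Uniform Glivenko-Cantelli Classes (2023). arXiv:2311.06324.

[7] H.E. Daniels, The Statistical Theory of the Strength of Bundles of Threads I (1945). {\it Proceedings of the Royal Society A} {\bf 183}, 405--435.

[8] R.M. Dudley, Uniform Central Limit Theorems, second edition (2014). {\it Cambridge University Press}.

[9] R.M. Dudley, E. Gin\'e, and J. Zinn, Uniform and Universal Glivenko-Cantelli Classes (1991). {\it Journal of Theoretical Probability} {\bf 4}, 485--510.

[10] U. Feige, On Sums of Independent Random Variables with Unbounded Variance and Estimating the Average Degree in a Graph (2006). {\it SIAM Journal on Computing} {\bf 35}, 964--984.

[11] D.H. Fremlin, Measure Theory, Volume 4 (2003). {\it Torres Fremlin}.

[12] W. Hoeffding, Probability Inequalities for Sums of Bounded Random Variables (1963). {\it Journal of the American Statistical Association} {\bf 58}, 13--30.

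[13] J. Kiefer, Iterated Logarithm Analogues for Sample Quantiles when $p_n\downarrow0$ (1972). {\it Proceedings of the Sixth Berkeley Symposium} {\bf 1}, 227--244.

[14] T. Manole and A. Ramdas, Martingale Methods for Sequential Estimation of Convex Functionals and Divergences (2023). arXiv:2103.09267.

[15] F. Spitzer, A Combinatorial Lemma and Its Application to Probability Theory (1956). {\it Transactions of the American Mathematical Society} {\bf 82}, 323--339.

\end{document}
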